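# RATIONAL SOLUTIONS OF CONVOLUTION INEQUALITIES AND FINITE-ORDER APPROXIMATION IN MULTIBLOCK $\ell^1$ CONTROL

Claude

*Autonomous unpublished manuscript*

Wenczel and Eberhard used a sum theorem for slice convergence to show that, under a constraint qualification, rational controllers approach the optimal value of an $\ell^1$ control problem with time-domain constraints. Their argument requires the achievable closed loops to have finite codimension. We treat the multiblock case, where the codimension is infinite and truncated problems need not converge. Our main result concerns finite systems of strict linear recurrence inequalities with constant coefficients, whose forcing terms have rational $z$-transforms with all poles at angles commensurable with $\pi$. Every solution of such a system agrees, up to any prescribed time, with a solution having rational $z$-transform. For such data, it follows that rational closed loops are norm dense in the feasible set, provided that some feasible closed loop, of possibly infinite order, meets the constraints strictly at all large times. Examples show that neither strictness nor the condition on the angles can be omitted.

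## 1. INTRODUCTION

Sum theorems for variational convergence serve to justify the approximation of infinite-dimensional convex programs by finite-dimensional ones. The application given by Wenczel and Eberhard [10] comes from feedback control. The error signals achievable by stabilising controllers form an affine set $M\subseteq\ell^1$, and the design specifications form a template $C=\{e\mid B[n]\le e[n]\le A[n]\text{ for all }n\}$. Convex duality computes the infimum of a continuous performance measure $f$ over $C\cap M$. A controller of finite order, however, produces a signal with rational $z$-transform. One therefore needs to know whether

$$\inf_{C\cap M}f=\inf\{f(e)\mid e\in C\cap M,\ e\text{ rational}\}.\tag{1.1}$$

This is elementary when $M$ meets the interior of $C$, but a sign constraint or a decaying envelope leaves $C$ without interior. For $M$ of finite codimension, two sufficient conditions appear in [10, Section 5]. One is that the quasi relative interior of $C$ contain a *rational* point of $M$. The other is a qualification on the cone generated by $C-M$. It is used to show that $C_n\cap M$ slice converges to $C\cap M$, where $C_n$ consists of the members of $C$ which vanish from time $n$ onward. Estimates of the truncation length were given later in [11]; for the linear programming approach see [3, 5].

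The multiblock case, in which $M$ has infinite codimension, is left aside in [10]. It arises whenever more signals are regulated than there are control inputs, and truncation cannot handle it. For instance, let $M=\{(q,(1-z/2)q)\mid q\in\ell^1\}$ and let $C$ be the positive cone. Then $C-M$ is the whole space. Yet every feasible signal has $q[n+1]\ge q[n]/2\ge0$, so $C_n\cap M=\{0\}$ for all $n$. Tails must be replaced rather than discarded.

We prove that this can be done. Say that a rational sequence is of *periodic type* if the argument of each of its poles is a rational multiple of $\pi$. Finite pulses, steps, ramps, exponential envelopes and periodic sequences are of this type, as are their sums and products. Consider the system

$$(P*q+h)[n]>0\qquad(n\ge n_0),\tag{1.2}$$

where $P$ is any real rational matrix sequence and $h$ is of periodic type. Theorem 4.8 states that **every solution of (1.2) agrees, up to any prescribed time, with a rational solution**. No growth condition is imposed on the given solution, and no uniform margin is required in the inequalities.

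Theorem 5.1 deduces (1.1) for multiblock problems whose constraint data are of periodic type. The only qualification is that some feasible signal, not necessarily rational, touch the constraints only finitely often. Zeros on the unit circle are allowed. Section 5 also shows that both hypotheses are needed. We obtain no bound on the order of the controller. In finite codimension the results of [10] allow templates which are not rational, so they are not contained in ours.

The closest results known to us on (1.2) concern related existence questions. Einsiedler, Mouat and Tuncel [4] characterise the polynomial modules which contain a positive element. Leike and Heizmann [7] represent infinite runs of certain linear loops by sums of geometric series, and [8] decides whether a real linear constraint loop has an infinite run from some initial state. For (1.1) one must continue a *prescribed* initial segment, and this is the main difficulty here.

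Section 3 shows how to cut off a sequence when the rows of $P*q$ have different polynomial orders of magnitude. It uses a Littlewood–Paley decomposition and the kernel cancellation familiar from Calderón's commutator [2], in the spirit of Ditkin's condition in spectral synthesis [6]. Section 4 removes the inequalities one exponential rate at a time. Its classical ingredients are Tucker's theorem [9], Pringsheim's argument for positive power series, and Bochner–Fejér kernels [6].

## 2. PRELIMINARIES

A scalar, vector or matrix sequence $x=(x[n])_{n\ge0}$ is identified with the formal series $x(z)=\sum x[n]z^n$. Juxtaposition therefore denotes convolution, and $(Px)[n]$ depends only on $x[0],\dots,x[n]$. The termwise product with a scalar sequence $\chi$ is written $\chi\odot x$. Real parts are taken termwise. Inequalities between vectors are entrywise, and $s>0$ means that every entry of every $s[n]$ is positive.

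We write $|\cdot|$ for the sum of the moduli of the entries, and put $\|x\|_r=\sum|x[n]|r^n$. A sequence is *rational* if it is the Taylor series at $0$ of a rational function. Only finite poles are counted as poles. The open unit disc and the unit circle are $\mathbb D$ and $\mathbb T$. The order of a meromorphic function at $\zeta$ is $\operatorname{ord}_\zeta$, and $D_\zeta:=1-z/\zeta$.

Suppose that $f$ is meromorphic near $\overline{\mathbb D}$, with poles only on $\mathbb T$ and of order at most $k$, where $k\ge1$. If $c_\gamma$ is the value of $D_\gamma^kf$ at $\gamma$, then partial fractions give

$$f[n]=\frac{n^{k-1}}{(k-1)!}\Big(\sum_\gamma c_\gamma\gamma^{-n}+o(1)\Big).\tag{2.1}$$

For any real polynomial matrix $P$ there is a polynomial matrix $V$, with polynomial inverse, such that $PV=(0\ \ P'')$ and $P''$ has full column rank. We call the corresponding change of unknowns *unimodular*. It preserves rationality, discs of holomorphy and agreement up to a given time, and it changes each norm $\|\cdot\|_r$ by a bounded factor. Empty blocks are allowed, an empty determinant being $1$.

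**DEFINITION 2.1:** Let $P$ be an $m\times d$ polynomial matrix of rank $d$. A set $I$ of $d$ rows is a *basis* if the submatrix $P_I$ has $\det P_I\not\equiv0$. We then put $R^I:=PP_I^{-1}$, with columns indexed by $I$. Given $\zeta\in\mathbb T$, $t\ge1$ and weights $w_j>0$, a basis is *adapted to* $(\zeta,t,w)$ if it minimises
$$t^{\operatorname{ord}_\zeta\det P_I}\prod_{i\in I}w_i .$$

**LEMMA 2.1.** *If $I$ is adapted to $(\zeta,t,w)$ and $R^I_{ji}\not\equiv0$ has order $\nu$ at $\zeta$, then $t^{-\nu}\le w_j/w_i$.*

PROOF: This is trivial for $j\in I$. Otherwise Cramer's rule gives $R^I_{ji}=\pm\det P_{I'}/\det P_I$, where $I'$ is obtained from $I$ by replacing $i$ with $j$. Compare $I$ with the basis $I'$. ∎

The next lemma is Tucker's theorem [9]. That theorem holds over any ordered field, and we apply it to $\mathbb R(z)$ ordered by the sign immediately to the right of $z_0$. Denominators are cleared by multiplying by squares.

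**LEMMA 2.2.** *Let $P$ be a real polynomial matrix and $z_0\in\mathbb R$. There are a real polynomial column $v$ and a real polynomial row $\lambda$ such that $\lambda P=0$ and, for each $j$, one of $(Pv)_j$ and $\lambda_j$ vanishes identically while the other is positive immediately to the right of $z_0$.*

**LEMMA 2.3.** *Let $\lambda_1,\dots,\lambda_m$ be real polynomials, positive immediately to the right of $0$.*

1. *For large $A$ the series $\lambda_j/(1-Az)$ have nonnegative coefficients, equal to $\lambda_j(1/A)A^n>0$ for $n\ge\deg\lambda_j$.*
2. *If the formal series $s_j$ have nonnegative coefficients and $\sum\lambda_js_j$ has positive radius of convergence, then so does each $s_j$.*

PROOF: The $n$th coefficient in (1) is $A^n\sum_{k\le n}\lambda_j[k]A^{-k}$, and the first nonzero coefficient of $\lambda_j$ is positive. By (1), the convergent series $\sum\lambda_js_j/(1-Az)$ dominates termwise a positive multiple of a shift of each $s_j$. This gives (2). ∎

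## 3. A TRUNCATION THEOREM

Multiplying $x$ by a cut-off function creates errors in each row of $Px$ that are governed by the size of $x$ itself. These may be far larger than the row. We shall construct a cut-off whose errors respect the size of each row separately.

Sequences in this section may be complex, and $Z$ is a finite nonempty subset of $\mathbb T$. Constants implied by $\lesssim$ do not depend on the time $n$ or on the scales $t$ and $N$.

**DEFINITION 3.1:** Let $k$ be an integer. A scalar sequence $u$ is *of class $k$* (relative to $Z$) if either

1. $k\ge1$ and $\sum_{n\le N}|u[n]|\lesssim N^k$; or
2. $k\le0$, $\sum n^{-k}|u[n]|<\infty$, and $u^{(i)}(\zeta)=0$ for $0\le i\le-k$ and $\zeta\in Z$.

**LEMMA 3.1.** *Let $u$ be of class $k$.*

1. *If $\omega$ is a polynomial without zeros on $\mathbb T$ and $u/\omega$ is holomorphic in $\mathbb D$, then $u/\omega$ is of class $k$.*
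2. *If $k\le0$ and $\zeta\in Z$, then the coefficients of $D_\zeta^{k-1}u$ tend to zero.*

PROOF: For (1) we may take $\omega=z-\xi$. The $n$th coefficient of $u/\omega$ is $-\sum_{i\le n}\xi^{-i-1}u[n-i]$ if $|\xi|>1$, and $\sum_{i\ge0}\xi^iu[n+1+i]$ if $|\xi|<1$. Both kernels decay exponentially, so the growth conditions persist. The vanishing of derivatives follows from Leibniz's rule.

For (2), since $u(\zeta)=0$, we have $(D_\zeta^{-1}u)[n]=-\sum_{i>n}\zeta^{i-n}u[i]\to0$. If $k\le-1$, this sequence has a finite moment of order $-k-1$, and $(D_\zeta^{-1}u)(r\zeta)=o((1-r)^{-k-1})$. It is therefore of class $k+1$ relative to $\{\zeta\}$, and we iterate. ∎

We next construct a polynomial partition of unity. Fix an integer $K\ge2$. For $\zeta\in Z$ choose a polynomial $\pi_\zeta$ congruent to $1$ modulo $D_\zeta^K$ and divisible by $D_{\zeta'}^K$ for all other $\zeta'\in Z$. For $t=1,2,4,\dots$ put

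$$\beta_t:=\frac1t\sum_{n<t}(z/\zeta)^n,\qquad B_t:=1-(1-\beta_t^K)^K,$$
$$\varphi_{\zeta,t}:=\pi_\zeta B_t,\qquad \psi_{\zeta,t}:=\varphi_{\zeta,t}-\varphi_{\zeta,2t},\qquad\psi_0:=1-\sum_\zeta\pi_\zeta .$$

Since $B_1=1$, for each power of two $N$ we have

$$1=\psi_0+\sum_{\zeta}\sum_{t<N}\psi_{\zeta,t}+\sum_\zeta\varphi_{\zeta,N}.\tag{3.1}$$

**LEMMA 3.2.** *Let $F$ be a nonzero rational function with poles only in $Z$, whose orders at the points of $Z$ have modulus at most $K-2$. Let $\zeta\in Z$ and $\nu=\operatorname{ord}_\zeta F$. Then $\psi_0F$ is a polynomial, and $\psi_{\zeta,t}F$ is a polynomial of degree $O(t)$ with coefficients $O(t^{-1-\nu})$. If $\nu\ge0$, the latter assertion also holds for $\varphi_{\zeta,t}F$.*

PROOF: Both $\psi_0$ and $\psi_{\zeta,t}$ vanish to order $K$ on $Z$, and $\varphi_{\zeta,t}$ does so on $Z\setminus\{\zeta\}$. Hence the products are polynomials of the stated degree.

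For $z\in\mathbb T$ put $\tau=t|z-\zeta|$. From $|\beta_t|\le\min(1,2/\tau)$ and $|1-\beta_t|\le\tau$ we get
$$|B_t|\lesssim\min(1,\tau^{-K}),\qquad|B_t-B_{2t}|\lesssim\min(\tau^K,\tau^{-K}).$$
Also $|\pi_\zeta F|\lesssim|z-\zeta|^\nu=t^{-\nu}\tau^\nu$. The products therefore have $L^1(\mathbb T)$ norm $O(t^{-1-\nu})$, which bounds their coefficients. ∎

**THEOREM 3.3.** *Let $P$ be an $m\times d$ polynomial matrix of rank $d$, and let $Z$ contain the zeros on $\mathbb T$ of $\det P_I$ for every basis $I$. Let $x$ be holomorphic in $\mathbb D$, and suppose that each row $u_j$ of $u:=Px$ is of class $k_j$.*

*Then, for all large powers of two $N$, there are a rational $y_N$ with poles only in $Z$ and a sequence $\chi_N$ with values in $[0,1]$ such that $y_N[n]=x[n]$ and $\chi_N[n]=1$ for $n\le N$. The error $E_N:=Py_N-\chi_N\odot u$ vanishes for $n\le N$, and for $n>N$ it satisfies*

$$|E_{N,j}[n]|\lesssim\begin{cases}N\,n^{k_j-2}&(k_j\ge1),\\ \eta_N\,N^{k_j-1}(1-1/N)^n&(k_j\le0),\end{cases}\tag{3.2}$$

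*where $\eta_N\to0$. Moreover, $\|y_N-x\|_r\to0$ for each $r<1$.*

PROOF: We may assume $d\ge1$. Let $\omega$ be the factor of $\prod_I\det P_I$, taken over all bases, which carries the zeros off $\mathbb T$. Subtract from $x$ a polynomial which agrees with $x$ to high order at the zeros of $\omega$ in $\mathbb D$ and vanishes to high order on $Z$. This affects neither the hypotheses nor, for large $N$, the conclusion. Thus we may assume that $x/\omega$ is holomorphic in $\mathbb D$. By Lemma 3.1, the rows of $\tilde u:=u/\omega$ are of class $k_j$. For every basis $I$,

$$\omega P_I^{-1}\tilde u_I=x,\qquad\omega R^I\tilde u_I=u.\tag{3.3}$$

Consider the entries of $\omega P_I^{-1}$ and of $\omega D_\zeta^bR^I$, for all bases $I$, all $\zeta\in Z$ and $0\le b\le2\max|k_j|+1$. They form a finite family of rational functions with poles only in $Z$, and the family includes $\omega D_\zeta^b$. Choose $K$ so that Lemma 3.2 applies to all its nonzero members. Then choose an integer $a\ge1$ such that the resulting polynomials have degree at most $at$. Here $\psi_0$ is assigned the scale $t=1$ and an arbitrary $\zeta\in Z$.

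Put $\mu_j:=\max(0,1-k_j)$ and $G_{j,\zeta}:=D_\zeta^{-\mu_j}\tilde u_j$. By Definition 3.1 and Lemma 3.1(2), we can choose $\eta_N\to0$ with $1/N<\eta_N<1$ so that the weights
$$w_j:=N^{k_j}\quad(k_j\ge1),\qquad w_j:=\eta_NN^{k_j}\quad(k_j\le0)$$
satisfy

$$\sum_{n=N}^{4aN}|\tilde u_j[n]|\lesssim w_j,\qquad\sum_{n=N}^{4aN}|G_{j,\zeta}[n]|\lesssim N^{\mu_j}w_j.\tag{3.4}$$

Let $\chi=\chi_N$ equal $1$ up to time $2aN$, vanish from time $3aN$ onward, and be affine in between. We treat the terms of (3.1) separately.

*The terms $\psi$.* For $\psi=\psi_0$ or $\psi_{\zeta,t}$, take $I$ adapted to $(\zeta,t,w)$ and define the polynomial
$$y_\psi:=\psi\,\omega P_I^{-1}(\chi\odot\tilde u_I).$$
By (3.3), it agrees with $\psi x$ up to time $2aN$. By Lemmas 2.1 and 3.2, the matrix $H:=\psi\omega R^I$ has degree at most $at$, and $|H_{ji}[l]|\lesssim w_j/(w_it)$. Again by (3.3),

$$\big(Py_\psi-\chi\odot(\psi u)\big)_j[n]=\sum_{i\in I}\sum_{l\le at}H_{ji}[l]\,\big(\chi[n-l]-\chi[n]\big)\,\tilde u_i[n-l].$$

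This vanishes unless $2aN<n\le4aN$. We have $|\chi[n-l]-\chi[n]|\le l/N$, and the sum of $l/t$ over the powers of two $t\ge l/a$ is at most $2a$. Hence (3.4) gives

$$\sum_\psi\big|\big(Py_\psi-\chi\odot(\psi u)\big)_j[n]\big|\lesssim w_j/N.\tag{3.5}$$

*The terms $\varphi$.* Fix $\zeta$, write $\varphi=\varphi_{\zeta,N}$ and $D=D_\zeta$, and take $I$ adapted to $(\zeta,N,w)$. Define
$$y_\zeta:=\varphi\,\omega P_I^{-1}\big(D^{\mu_i}(\chi\odot G_{i,\zeta})\big)_{i\in I}.$$
This is rational, has no pole other than $\zeta$, and agrees with $\varphi x$ up to time $2aN$. Since $\varphi u=\varphi\omega\tilde u$, Lemma 3.2 and (3.4) give

$$|(D^b\varphi u_j)[n]|\lesssim N^{-1-b}w_j\qquad(2aN\le n\le4aN,\ \ 0\le b\le|k_j|).\tag{3.6}$$

Now consider
$$F_j:=(Py_\zeta)_j=\sum_{i\in I}\varphi\,\omega R^I_{ji}D^{\mu_i}(\chi\odot G_{i,\zeta}).$$
Let $\nu$ be the order at $\zeta$ of a nonzero $R^I_{ji}$. Lemma 2.1 gives $N^{\nu+k_j-k_i}\ge\eta_N>1/N$, so $\nu\ge k_i-k_j$. Since $k_i+\mu_i\ge1$, it follows that $\nu+\mu_i\ge1-k_j$.

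Put $b_j:=\max(0,k_j-1)$, so that $\nu+\mu_i+b_j\ge0$. By Lemma 3.2, $\varphi\omega R^I_{ji}D^{\mu_i+b_j}$ is a polynomial of degree at most $aN$, with coefficients $O(N^{-1-\nu-\mu_i-b_j})$. Thus $D^{b_j}F_j$ vanishes after time $4aN$. By (3.4) and Lemma 2.1,

$$|(D^{b_j}F_j)[n]|\lesssim N^{-1-b_j}w_j\qquad(2aN\le n\le4aN).\tag{3.7}$$

If $k_j\le1$, this estimates $F_j$ itself. If $k_j\ge2$, the right side of (3.7) is $1$. At time $2aN$, (3.6) bounds $D^bF_j$ by a multiple of $N^{k_j-1-b}$. Applying the inequality $|F[n]|\le|F[n-1]|+|(DF)[n]|$ for $b=k_j-2,\dots,0$ in turn, we obtain

$$|(D^bF_j)[n]|\lesssim N\,n^{k_j-2-b}\qquad(n\ge2aN).\tag{3.8}$$

*Conclusion.* Put $y_N:=\sum y_\psi+\sum y_\zeta$. By (3.1), it agrees with $x$ up to time $2aN$, and
$$E_N=\sum_\psi\big(Py_\psi-\chi\odot(\psi u)\big)+\sum_\zeta\big(Py_\zeta-\chi\odot(\varphi_{\zeta,N}u)\big).$$
On $[2aN,4aN]$ the time $n$ is comparable with $N$, and $(1-1/N)^n$ is bounded below. So (3.5)–(3.8) yield (3.2).

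Finally, $P(y_N-x)$ vanishes up to time $N$, and its coefficients are bounded by a fixed polynomial in $n$. It therefore tends to zero locally uniformly in $\mathbb D$. So does $y_N-x$, by the maximum principle on circles avoiding the zeros of some $\det P_I$. Cauchy's inequalities complete the proof. ∎

## 4. RATIONAL SOLUTIONS OF CONVOLUTION INEQUALITIES

We call $Pq+h$ the *slack* of $q$. The main theorem will be proved by induction on the number of rows, using the following notion.

**DEFINITION 4.1:** A real sequence with positive slack is *split at radius $r$* if it can be written as $p+b$, with $p$ real rational and $b$ holomorphic near $\{|z|\le r\}$, so that for some nonempty set $J$ of rows and some $c>0$:

1. the slack in each row of $J$ is at least $cr^{-n}$ at every time $n$;
2. the rows of $Pp+h$ outside $J$ have poles only in $(r,\infty)$.

The rows in $J$ are then insensitive to small changes of $b$ in the norm $\|\cdot\|_r$, and the other rows form a smaller system of the same kind. We must show that a solution can be approximated by split solutions. The difficult case is described by the following assumptions, which remain in force through Proposition 4.6.

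**(H)** $P$ is a real $m\times d$ polynomial matrix of rank $d$, and $h$ is real rational with poles only in $[1,\infty)$. The real sequence $q$ is holomorphic in $\mathbb D$, and $s:=Pq+h>0$. Some $s_j$ has radius of convergence exactly $1$. For all $r<1$ near $1$, the only $v\in\mathbb R^d$ with $P(r)v\ge0$ is $v=0$.

**LEMMA 4.1.** *There are a set $J_0$ of rows, integers $k_j\ge1$ $(j\in J_0)$, and a real rational $Q_0$ with no pole other than $1$, such that:*

1. *for $j\in J_0$, $s_j(r)=O((1-r)^{-k_j})$ as $r\uparrow1$, and $(PQ_0+h)_j[n]/n^{k_j-1}$ has a positive limit;*
2. *for $j\notin J_0$, $s_j$ is summable and $(PQ_0+h)_j$ has no pole in $\overline{\mathbb D}$.*

PROOF: For $r<1$ near $1$, the polyhedron $\{v\mid P(r)v+h(r)\ge0\}$ is bounded and contains $q(r)$. Its vertices are values of the rational functions $v_I:=-P_I^{-1}h_I$. A real rational function has constant sign just to the left of $1$. Hence the family $\mathcal I$ of bases for which $v_I(r)$ is feasible does not depend on $r$.

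Let $\bar v$ be the average of the $v_I$, $I\in\mathcal I$. Since $q(r)$ is a convex combination of the vertices,
$$0\le s(r)\le|\mathcal I|\,(P\bar v+h)(r).$$
Let $J_0$ consist of the rows in which $P\bar v+h$ has a pole at $1$, and let $k_j$ be the order of that pole. Let $Q_0$ be the principal part of $\bar v$ at $1$. Then $PQ_0+h$ has the same principal part at $1$ as $P\bar v+h$, and it has no other pole in $\overline{\mathbb D}$. Both assertions follow, using (2.1). ∎

We divide the remaining rows into three classes. Let $J_1$ consist of those $j\notin J_0$ for which some moment $\sum n^is_j[n]$ is infinite. For such $j$, let $-k_j\ge0$ be the largest integer $i$ for which this moment is finite.

In the rows outside $J_0\cup J_1$ all moments are finite. Apply Lemma 2.2 to these rows with $z_0=1$, obtaining $v_*$ and $\lambda$. Let $J_2$ consist of those with $(Pv_*)_j\not\equiv0$, and $J_3$ of those with $\lambda_j\not\equiv0$. Multiply $v_*$ by a power of $z-1$ whose exponent exceeds $-k_j$ for all $j\in J_1$. Then put
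$$k_j:=-\operatorname{ord}_1(Pv_*)_j\qquad(j\in J_2).$$

**LEMMA 4.2.** *For $j\in J_3$, the radius of convergence of $s_j$ exceeds $1$.*

PROOF: We have $\sum_{J_3}\lambda_js_j=\sum_{J_3}\lambda_jh_j$. The left side is infinitely differentiable on $[0,1]$, so the rational function on the right is regular at $1$. The formal Taylor series of $s_j$ at $1$ is
$$\sum_i\varepsilon^i\sum_n\binom ni s_j[n],$$
and its coefficients are nonnegative. By Lemma 2.3(2), in the variable $\varepsilon=z-1$, it converges for some $\varepsilon>0$. Its sum is $\sum_ns_j[n](1+\varepsilon)^n$. ∎

In particular, $J:=J_0\cup J_1\cup J_2$ is nonempty. After a unimodular change we may write $q=(q',q'')$ and $P_{J_3}=(0\ \ P'')$, with $P''$ of full column rank. Then $v_*=(v_*',0)$.

By Lemma 4.2 and Cramer's rule, $q''$ is meromorphic in some disc $|z|<R'$ with $R'>1$. We take $R'$ so small that the poles of $q''$ and $h$ in this disc lie on $\mathbb T$, and that $s_{J_3}$ is holomorphic there. Write $q''=q''_{\rm pol}+q''_{\rm reg}$, where $q''_{\rm pol}$ is the sum of the principal parts on $\mathbb T$. The rows in $J$ now read
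$$s_J=P'q'+g.$$
Here $P'$ has full column rank, and $g$ is meromorphic in $|z|<R'$ with poles only on $\mathbb T$.

Let $Z$ consist of $1$, the poles of $g$, and the zeros on $\mathbb T$ of the nonzero maximal minors of $P'$. Let $\Gamma$ be the subgroup of $\mathbb T$ generated by $Z$. It is countable, and $|s_j(r\gamma)|\le s_j(r)$. We can therefore choose $r_l\uparrow1$ so that all the limits
$$c_{j\gamma}:=\lim_l(1-r_l)^{k_j}s_j(r_l\gamma)\qquad(j\in J_0,\ \gamma\in\Gamma)$$
exist. For $j\in J_0$ put $T_{j\gamma}:=c_{j\gamma}D_\gamma^{-k_j}$. For $j\in J_1\cup J_2$ let $T_{j\gamma}$ be the Taylor polynomial of $s_j$ at $\gamma$ of degree $-k_j$. In both cases,

$$\delta_{j\gamma}:=D_\gamma^{k_j}(s_j-T_{j\gamma})\ \text{ is bounded on }[0,1)\gamma\text{ and tends to }0\text{ along }r_l\gamma.\tag{4.1}$$

**LEMMA 4.3.** *For each $\gamma\in\Gamma$ there is $v_\gamma$, meromorphic near $\gamma$, such that for every $j\in J$ the function*
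$$\varepsilon_{j\gamma}:=D_\gamma^{k_j}\big((P'v_\gamma+g)_j-T_{j\gamma}\big)$$
*is holomorphic at $\gamma$ and vanishes there.*

PROOF: Take a basis $I$ of $P'$ adapted to $(\gamma,2,(2^{k_j})_j)$. By Lemma 2.1, the functions
$$\Lambda_{ji}:=D_\gamma^{k_j-k_i}\big(P'(P'_I)^{-1}\big)_{ji}$$
are regular at $\gamma$. Put $v_\gamma:=(P'_I)^{-1}(T_{i\gamma}-g_i)_{i\in I}$. Expressing $P'(q'-v_\gamma)$ through its rows in $I$ gives

$$\delta_{j\gamma}-\varepsilon_{j\gamma}=\sum_{i\in I}\Lambda_{ji}\,\delta_{i\gamma}.\tag{4.2}$$

By (4.1), the meromorphic function $\varepsilon_{j\gamma}$ tends to $0$ along a sequence converging to $\gamma$. This proves the lemma. ∎

The next lemma supplies the positive slack which will absorb the truncation errors in $J_1\cup J_2$. In the rows of $J_1$, it is the divergence of a moment that produces this slack.

**LEMMA 4.4.** *There is a real rational $v$, with no pole other than $1$, such that $(P'v)_j$ has a pole of order at most $k_j$ for $j\in J_0$, and*
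$$(P'v)_j=(z-1)^{-k_j}p_j\qquad(j\in J_1\cup J_2),$$
*where the $p_j$ are polynomials with $p_j(1)>0$.*

PROOF: Use the preceding proof with $\gamma=1$, where all quantities are real. By (4.1), (4.2) and Lemma 4.3,

$$\delta_{j1}(r)=\sum_{i\in I}\Lambda_{ji}(1)\,\delta_{i1}(r)+O(1-r).\tag{4.3}$$

Let $j\in J_1$ and $\kappa=-k_j$. Taylor's theorem gives
$$s_j(r)-T_{j1}(r)=\frac{(r-1)^{\kappa+1}}{(\kappa+1)!}\,s_j^{(\kappa+1)}(\xi)$$
for some $\xi\in(r,1)$. The derivative tends to $+\infty$ as $r\uparrow1$, by the definition of $\kappa$. Hence $(-1)^{\kappa+1}\delta_{j1}(r)/(1-r)\to+\infty$.

By (4.3), for a fixed $r$ close enough to $1$, the numbers $\alpha_i:=-\delta_{i1}(r)$ satisfy
$$(-1)^{k_j}\sum_i\Lambda_{ji}(1)\alpha_i>0\qquad(j\in J_1).$$
Put $\tilde v:=(P'_I)^{-1}(D_1^{-k_i}\alpha_i)_{i\in I}$. Then $(P'\tilde v)_j=(1-z)^{-k_j}\sum_i\Lambda_{ji}\alpha_i$. This has order at least $-k_j$ at $1$ in every row, and it has the required leading sign in $J_1$.

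Adding a large positive multiple of $v'_*$ gives the required sign in $J_2$, without changing the leading terms in $J_0\cup J_1$. Finally, multiply by a real polynomial which equals $1$ at $z=1$ and cancels all other poles. ∎

**LEMMA 4.5.** *For every $\varepsilon>0$ there is a complex rational $Q$, with poles only on $\mathbb T$, such that $\sigma:=P'Q+g$ has the following properties:*

1. *$s_j-\sigma_j$ is of class $k_j$ relative to $Z$, for all $j\in J$;*
2. *$\sigma_j$ is holomorphic in $|z|<R'$ for $j\in J_1\cup J_2$;*
3. *$\operatorname{Re}\sigma_j[n]\ge-\varepsilon n^{k_j-1}$ for $j\in J_0$ and all large $n$.*

PROOF: For a finite nonempty set $\Phi\subseteq\Gamma$ put $f_\gamma:=|\Phi\cap\gamma\Phi|/|\Phi|$. Then $\sum_\gamma f_\gamma\gamma^n=|\sum_{\gamma\in\Phi}\gamma^n|^2/|\Phi|\ge0$ for every integer $n$. Hence, for $j\in J_0$,
$$\sum_\gamma f_\gamma c_{j\gamma}\gamma^{-n}=\lim_l(1-r_l)^{k_j}\sum_is_j[i]\,r_l^i\sum_\gamma f_\gamma\gamma^{i-n}\ \ge0.$$
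Since $\Gamma$ is a finitely generated abelian group, $\Phi$ can be chosen with $f_\zeta$ arbitrarily close to $1$ for all $\zeta\in Z$. Redefine $f_\zeta:=1$ on $Z$. For suitable $\Phi$ we then have

$$\operatorname{Re}\sum_\gamma f_\gamma c_{j\gamma}\gamma^{-n}\ge-\varepsilon/2\qquad(j\in J_0,\ n\ge0).\tag{4.4}$$

Choose a rational $Q$, with poles only in the finite support of $f$, such that $Q-v_\zeta$ vanishes to order greater than $\max|k_j|$ at each $\zeta\in Z$, and $Q-f_\gamma v_\gamma$ is holomorphic at every other point $\gamma$ of the support. At these other points $g$ is holomorphic.

Now apply Lemma 4.3. For $j\in J_1\cup J_2$, the function $\sigma_j$ has no poles, and its Taylor polynomial of degree $-k_j$ at each $\zeta\in Z$ is $T_{j\zeta}$. This proves (2), and (1) for these rows.

For $j\in J_0$, the poles of $\sigma_j$ have order at most $k_j$, with leading coefficients $f_\gamma c_{j\gamma}$. So (3) follows from (2.1) and (4.4). For (1), use (2.1) together with $\sum_{n\le N}s_j[n]\lesssim s_j(1-1/N)\lesssim N^{k_j}$. ∎

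**PROPOSITION 4.6.** *Assume* (H), *and let $0<r_0<1$. Then $q$ is a limit, in the norm $\|\cdot\|_{r_0}$, of solutions which are split at a radius greater than $1$.*

PROOF: Take $v$ from Lemma 4.4. Fix $\rho<1$ with $1/\rho<R'$ and $p_j(1/\rho)>0$ for $j\in J_1\cup J_2$. We shall mix two sequences. The first has a margin at large times. The second is close to $q$ and violates the inequalities by an arbitrarily small multiple of that margin.

*The first sequence* is
$$q^0:=Q_0+\Big(\frac{v(1/\rho)}{1-\rho z},\ q''_{\rm reg}\Big),$$
with slack $s^0$. By Lemmas 4.1 and 4.4, there are $c>0$ and $n_1\ge1$ such that for $n\ge n_1$,

$$s^0_j[n]\ge c\,n^{k_j-1}\quad(j\in J_0),\qquad s^0_j[n]\ge c\,\rho^n\quad(j\in J_1\cup J_2).\tag{4.5}$$

In the rows of $J_3$, the difference $s^0-s=P_{J_3}(Q_0-(0,q''_{\rm pol}))$ is rational, with poles only on $\mathbb T$. By Lemmas 4.1 and 4.2 it is holomorphic near $\mathbb T$, so it is a polynomial. Increase $n_1$ beyond its degree and beyond the degrees of $(P'v)_j$ for $j\in J_1\cup J_2$.

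*The second sequence.* We claim that for each $\varepsilon>0$ there is a real $q^1$, with rational first block and with second block $q''$, such that $\|q^1-q\|_{r_0}<\varepsilon$ and its slack $s^1$ satisfies, for $n\ge n_1$,

$$s^1_j[n]\ge-3\varepsilon\,n^{k_j-1}\quad(j\in J_0),\qquad s^1_j[n]\ge-\varepsilon\rho^n\quad(j\in J_1\cup J_2).\tag{4.6}$$

Put $\tau_N:=v/(N-(N-1)z)$. This is the convolution of $v$ with a geometric probability sequence, so $\|\tau_N\|_{r_0}\le\|v\|_{r_0}$. For large $N$ and $n\ge n_1$, Lemma 4.4 gives

$$|(P'\tau_N)_j[n]|\lesssim n^{k_j-1}\qquad(j\in J_0),\tag{4.7}$$

and, for $j\in J_1\cup J_2$,

$$(P'\tau_N)_j[n]=\frac1N\Big(1-\frac1N\Big)^n(P'v)_j\Big(\frac N{N-1}\Big)\gtrsim N^{k_j-1}\Big(1-\frac1N\Big)^n.\tag{4.8}$$

Take $Q$ and $\sigma$ from Lemma 4.5, and apply Theorem 3.3 to $P'$ and $x=q'-Q$. Here $P'x=s_J-\sigma$. By (3.2) and (4.8), there is $A>0$ such that $A\eta_N(P'\tau_N)_j[n]\ge|E_{N,j}[n]|$ for $j\in J_1\cup J_2$, $n\ge n_1$ and all large $N$.

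Let $N$ run through $L$ consecutive powers of two, the least being $N_0$. Define the first block of $q^1$ to be
$$\operatorname{Re}Q+\frac1L\sum_N\big(\operatorname{Re}y_N+A\eta_N\tau_N\big).$$
With $\theta:=L^{-1}\sum\chi_N$, the slack in $J$ is
$$s^1_J=\theta\odot s_J+(1-\theta)\odot\operatorname{Re}\sigma+\frac1L\sum_N\big(\operatorname{Re}E_N+A\eta_NP'\tau_N\big).$$
The first term is nonnegative, and the second vanishes up to time $N_0$.

In the rows of $J_1\cup J_2$, the last sum is nonnegative for $n\ge n_1$, and $\sigma_j[n]=o(\rho^n)$. In the rows of $J_0$, (3.2) gives
$$\frac1L\sum_N|E_{N,j}[n]|\lesssim\frac1L\sum_{N<n}N\,n^{k_j-2}\le\frac2L\,n^{k_j-1},$$
with an implied constant independent of $L$ and $N_0$. Choose first $L$ and then $N_0$ large. Then (4.6) follows from Lemma 4.5(3), (4.7) and $\eta_N\to0$. Also $\|q^1-q\|_{r_0}\to0$ as $N_0\to\infty$. This proves the claim.

*The mixture.* Put $q^2:=(1-\delta)q^1+\delta q^0$, choosing first $\delta>0$ small and then $\varepsilon$ much smaller. Then $q^2$ is as close to $q$ as we please in $\|\cdot\|_{r_0}$. In particular, its slack is positive at the finitely many times $n<n_1$.

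For $n\ge n_1$ its slack equals $s$ in the rows of $J_3$. In the rows of $J$ it is at least $c\delta\rho^n/2$, by (4.5) and (4.6). Thus condition (1) of Definition 4.1 holds with $r=1/\rho$.

Finally, $q^2=p+b$ with $b=(0,q''_{\rm reg})$ and $p$ rational. Up to a polynomial, the rows of $Pp+h$ in $J_3$ equal
$$s_{J_3}-P''q''_{\rm reg}=h_{J_3}+P''q''_{\rm pol}.$$
The left side is holomorphic in $|z|<R'$, and every pole of the right side outside that disc is a pole of $h$. So condition (2) holds as well. ∎

We now drop the assumptions (H).

**THEOREM 4.7.** *Let $P$ be a real polynomial matrix, $r_0>0$, and $h$ real rational with poles only in $(r_0,\infty)$. Let $q$ be real and holomorphic near $\{|z|\le r_0\}$, with $Pq+h>0$. Then $q$ is a limit, in the norm $\|\cdot\|_{r_0}$, of real rational sequences $\tilde q$ with $P\tilde q+h>0$.*

PROOF: We use induction on the number $m$ of rows. For $m=0$ truncation suffices. Let $m\ge1$. After a unimodular change, the unknowns which do not occur in $Pq$ may be truncated. We may therefore assume that $P$ has full column rank.

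Let $R\in(r_0,\infty]$ be the least radius of convergence of the rows of $s=Pq+h$. By Cramer's rule, $q$ is meromorphic in $|z|<R$, with finitely many poles. Let $q_{\rm pol}$ be the sum of its principal parts there, and replace $(q,h)$ by $(q-q_{\rm pol},\,h+Pq_{\rm pol})$. The new $h$ equals $s-P(q-q_{\rm pol})$, so it has no pole in $|z|<R$. It has acquired no pole elsewhere. Thus we may assume that $q$ is holomorphic in $|z|<R$ and that the poles of $h$ lie in $[R,\infty)$.

We show that $q$ is a limit of solutions split at a radius greater than $r_0$. Suppose first that $P(r)v\ge0$ and $P(r)v\ne0$ for some $r\in(r_0,R)$ and some real $v$. Adding $p:=\delta v/(1-z/r)$ to $q$ adds $\delta r^{-n}P(r)v$ to the slack for all $n\ge\deg P$. For small $\delta>0$, the sequence $p+q$ is therefore a solution split at radius $r$, with $J$ the support of $P(r)v$.

Suppose instead that no such $r$ and $v$ exist. The matrix $P(r)$ is injective for all but finitely many $r$. So, for $r<R$ near $R$, the inequality $P(r)v\ge0$ forces $v=0$.

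If $R=\infty$, the vertex argument of Lemma 4.1 bounds $s(r)$ by a rational function for large $r$. Then $s$ is a polynomial, contrary to $s>0$. Hence $R<\infty$. After rescaling $z$ we have $R=1$, so (H) holds and Proposition 4.6 applies.

Now let $p+b$ be split at radius $r>r_0$. Apply the induction hypothesis to the rows outside $J$, with forcing term $Pp+h$, solution $b$ and radius $r$. This gives rational solutions $\tilde b$ of those rows with $\|\tilde b-b\|_r$ arbitrarily small. Since
$$|(P(\tilde b-b))[n]|\le\|P(\tilde b-b)\|_r\,r^{-n},$$
the rational sequence $p+\tilde b$ also satisfies the rows in $J$. As $\|\cdot\|_{r_0}\le\|\cdot\|_r$, the proof is complete. ∎

We can now state the main theorem.

**THEOREM 4.8.** *Let $P$ be a real rational matrix sequence, and let $h$ be a real rational vector sequence all of whose poles have arguments in $\pi\mathbb Q$. Let $q$ be any real vector sequence such that*
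$$(Pq+h)[n]>0\qquad(n\ge n_0).$$
*Then for every $N$ there is a real rational sequence $\tilde q$ such that*
$$\tilde q[n]=q[n]\quad(n\le N),\qquad(P\tilde q+h)[n]>0\quad(n\ge n_0).$$

PROOF: Adding a polynomial of degree less than $n_0$ to $h$, we may take $n_0=0$. Write $P=P_1/a$, with $P_1$ a polynomial matrix and $a$ a scalar polynomial with $a(0)\neq0$. Replacing $q$ by $q/a$, we may assume that $P$ is polynomial.

Choose $T\ge1$ so that the $T$th powers of the poles of $h$ are positive. Group all sequences into blocks of $T$ consecutive terms. The resulting system again has a polynomial matrix, and the poles of its forcing term are among those $T$th powers. Thus we may assume that all poles of $h$ are positive.

We now use induction on the number of rows, the case of no rows being trivial. Apply Lemma 2.2 with $z_0=0$, and let $J$ be the set of rows with $(Pv)_j\not\equiv0$.

If $J\ne\emptyset$, induction gives a rational solution $q_1$ of the rows outside $J$ which agrees with $q$ up to time $N':=N+1+\deg Pv$. Put
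$$\tilde q:=q_1+\mu\,z^{N+1}v/(1-Az).$$
The added term does not affect the rows outside $J$. By Lemma 2.3(1), its contribution to the rows in $J$ is nonnegative, and is a positive multiple of $\mu A^n$ for $n\ge N'$. For large $A$ and then large $\mu$, it dominates the rational sequence $Pq_1+h$ at those times. At earlier times $q_1$ has the same slack as $q$. So $\tilde q$ is as required.

If $J=\emptyset$, then $\lambda s=\lambda h$, where $s=Pq+h$. By Lemma 2.3(2), $s$ has positive radius of convergence. As before, we may assume that $P$ has full column rank. Then $q$ also has positive radius of convergence, by Cramer's rule.

Theorem 4.7, with small $r_0$, now gives rational solutions converging to $q$ termwise. Replace their first $N+1$ terms by those of $q$. This alters the slack only up to time $N+\deg P$, and at those times the altered slack still converges to $s[n]>0$. Any sufficiently late member of the altered sequence serves as $\tilde q$. ∎

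## 5. AN APPLICATION TO $\ell^1$ CONTROL PROBLEMS

Consider a finite-dimensional, discrete-time, linear time-invariant plant with any number of inputs and outputs. The Youla parametrisation [3] writes its achievable closed-loop responses, with their entries listed as a vector, in the form
$$M=\{e_0+Uq\mid q\in\ell^1\}.$$
Here $e_0$ and $U$ are real, rational and summable. Controllers of finite order correspond to rational $q$, and we write $M_{\rm rat}$ for the resulting subset of $M$. We make no assumption on the rank or the zeros of $U$.

Let the specifications be
$$C=\{e\in\ell^1\mid (We+b)[n]\ge0\text{ for all }n\},$$
with $W$ and $b$ real rational. This covers rational upper and lower templates on any channels, as well as bounds on increments and on step responses.

**THEOREM 5.1.** *Suppose that:*

1. *every pole of $We_0+b$ has argument in $\pi\mathbb Q$;*
2. *some $\bar e\in C\cap M$ satisfies $(W\bar e+b)[n]>0$ for all large $n$.*

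*Then $C\cap M_{\rm rat}$ is norm dense in $C\cap M$. In particular, (1.1) holds for every continuous $f:\ell^1\to\mathbb R$, and the infimum is approached by controllers of finite order.*

PROOF: Let $e=e_0+Uq\in C\cap M$. By mixing $e$ with a small proportion of $\bar e$, we may assume that its constraints are strict for $n\ge n_0$, where $n_0\ge1$. Put
$$t[n]:=2^{-n}+\sum_{k>n}|q[k]|.$$
For $n\ge n_0$ and every vector $\xi$ of signs, the pair $(q,t)$ satisfies
$$(WUq+We_0+b)[n]>0,\qquad t[n]>0,\qquad t[n-1]-t[n]-\langle\xi,q[n]\rangle>0.$$
By (1), Theorem 4.8 applies to this finite system. For each $N\ge n_0$ it gives a rational solution $(\tilde q,\tilde t)$ which agrees with $(q,t)$ up to time $N$.

The last two families of inequalities yield $\sum_{n>N}|\tilde q[n]|\le\tilde t[N]=t[N]$. Hence $\tilde q\in\ell^1$ and $\|\tilde q-q\|_1\le2t[N]\to0$. The signal $e_0+U\tilde q$ meets the constraints for $n\ge n_0$ by construction, and for $n<n_0$ because it agrees there with $e$. ∎

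REMARK 5.1. If the plant is controllable from the control input and observable from the measurement, the parametrisation may be centred at a deadbeat controller. Then $e_0$ is a polynomial, and (1) holds for every template of periodic type, wherever the poles and zeros of the plant lie. For a template with $B<A$, condition (2) holds whenever $M$ meets the quasi relative interior of $C$. For these data, the first sufficient condition of [10, Section 5] thus remains valid without finite codimension and without the rationality of the given point.

In the language of [10] we obtain the following sum theorem, where $\delta_C$ is the indicator function of $C$.

**COROLLARY 5.2.** *Under the hypotheses of Theorem 5.1, with $M$ closed, there is an increasing sequence of finite-dimensional spaces $X_n$ of rational signals such that*
$$\delta_{C\cap X_n}+\delta_M+f\ \longrightarrow\ \delta_C+\delta_M+f$$
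*in the slice topology, for every continuous convex $f:\ell^1\to\mathbb R$.*

PROOF: Let $X_n$ be spanned by the first $n$ members of a sequence in $C\cap M_{\rm rat}$ which is dense in $C\cap M$. The epigraphs on the left increase, and their union is dense in the epigraph on the right. The inclusion gives the upper half of slice convergence, and the density gives the lower half (see [1]). ∎

By the example in Section 1, the spaces $X_n$ cannot in general consist of finitely supported signals. We end by showing that neither hypothesis of Theorem 5.1 can be omitted.

**EXAMPLE 5.1.** *Strictness is needed.* Let $C=\{e\mid0\le e[n]\le2^{-n}\}$ and $\xi=\exp(i)/2$. Let $e_*[n]=2^{-n}$ when $\cos n>0$, and $e_*[n]=0$ otherwise. The set $M=\{e\mid e(\xi)=e_*(\xi)\}$ has the form $e_0+(z-\xi)(z-\bar\xi)\ell^1$ with $e_0$ a real polynomial, so condition (1) holds.

The sequence $e_*$ is the unique maximiser of $\operatorname{Re}e(\xi)$ on $C$, so $C\cap M=\{e_*\}$. If $e_*$ were rational, the two-valued sequence $2^ne_*[n]$ would be eventually periodic. This is impossible, since every arithmetic progression of integers is dense modulo $2\pi$.

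**EXAMPLE 5.2.** *The condition on the angles is needed.* This example exploits the failure of Riesz decomposition for positive semidefinite matrices. Put
$$x_n=\sin(n+1),\qquad y_n=\sin(\sqrt2\,(n+1)),\qquad r_n=x_n^2+y_n^2>0.$$
Let $M$ consist of the summable pairs with $e_1[n]+e_2[n]=2^{-n}(x_n+y_n)^2$, and let $C$ be the template
$$-\frac{r_n}{20}\le2^ne_1[n]\le2x_n^2+\frac{r_n}{20},\qquad-\frac{r_n}{20}\le2^ne_2[n]\le2y_n^2+\frac{r_n}{20}.$$
All the data are rational. Dividing $2^{-n}(x_n+y_n)^2$ between $e_1[n]$ and $e_2[n]$ in the ratio $x_n^2:y_n^2$ satisfies every constraint strictly. We claim that no feasible point is rational.

Suppose otherwise. Then $2^ne_1[n]$ is bounded and rational, so it equals $F(n)+o(1)$, where $F$ is a finite linear combination of sequences $\gamma^n$ with $|\gamma|=1$. By almost periodicity, $F$ satisfies the same four inequalities. They extend to the compact group generated by these $\gamma$ together with $\exp(i)$ and $\exp(i\sqrt2)$.

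Since $1$, $\sqrt2$ and $\pi$ are linearly independent over $\mathbb Q$, this group projects onto $\mathbb T^2$. Averaging over the fibres gives a real trigonometric polynomial in $(\alpha,\beta)$ which satisfies the inequalities with $x=\sin\alpha$ and $y=\sin\beta$. It vanishes to second order at the origin. Its quadratic term $\Phi$ therefore satisfies, with $r=x^2+y^2$,
$$0\le\Phi+\frac r{20}\le2x^2+\frac r{10},\qquad0\le(x+y)^2-\Phi+\frac r{20}\le2y^2+\frac r{10}.$$
Each of the two middle forms is positive semidefinite, with one diagonal entry at most $2.1$ and the other at most $0.1$. Each off-diagonal entry therefore has modulus at most $\sqrt{0.21}<1/2$. But the two off-diagonal entries add up to $1$, a contradiction.

## REFERENCES

[1] G. Beer, *Topologies on closed and closed convex sets* (Kluwer, Dordrecht, 1993).

[2] A.P. Calderón, 'Commutators of singular integral operators', *Proc. Nat. Acad. Sci. U.S.A.* **53** (1965), 1092–1099.

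[3] M.A. Dahleh and I.J. Diaz-Bobillo, *Control of uncertain systems: a linear programming approach* (Prentice-Hall, Englewood Cliffs, 1995).

[4] M. Einsiedler, R. Mouat and S. Tuncel, 'When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?', *Monatsh. Math.* **140** (2003), 267–283.

[5] N. Elia and M.A. Dahleh, 'Controller design with multiple objectives', *IEEE Trans. Automat. Control* **42** (1997), 596–613.

[6] Y. Katznelson, *An introduction to harmonic analysis*, 3rd edition (Cambridge University Press, Cambridge, 2004).

[7] J. Leike and M. Heizmann, 'Geometric nontermination arguments', in *Tools and algorithms for the construction and analysis of systems (TACAS 2018)* (Springer, Cham, 2018).

[8] 'Termination is decidable for linear constraint loops over the reals', preprint, arXiv:2612.11770 (2026).

[9] A.W. Tucker, 'Dual systems of homogeneous linear relations', in *Linear inequalities and related systems*, Ann. of Math. Studies 38 (Princeton University Press, Princeton, 1956), pp. 3–18.

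[10] R. Wenczel and A. Eberhard, 'Slice convergence of parametrised sums of convex functions in non-reflexive spaces', *Bull. Austral. Math. Soc.* **60** (1999), 429–458.

[11] R. Wenczel, A. Eberhard and R. Hill, 'Convergence of truncates in $l^1$ optimal feedback control', in *Optimization: structure and applications* (Springer, New York, 2009), Chapter 4.
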